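# Domain Adaptation under Every $f$-Divergence at Once: Minimax Target Risk with a Learned Monotone Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence-based unsupervised domain adaptation (UDA) requires a choice of $f$-divergence. Recent work selects the divergence from data and learns a monotone transform of the critic. We determine what these two forms of adaptivity can achieve under covariate shift. The labels are unrestricted, and the density ratio is an unknown, possibly unbounded monotone transform of an unknown critic from a given class.

For every $f$-divergence ball, we find the minimax excess target risk up to constant factors, with no logarithmic gap. One learner, which has no tuning parameter and does not know $f$, attains all of these rates simultaneously. The Cressie–Read family has two transitions, at $\beta=2$ for the classifier and at $\beta=3$ for the critic. If the critic class is misspecified, the extra error is of order at most the square root of the variational gap, and this order cannot be improved.

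## 1. Introduction

In UDA, a learner receives labeled source data and unlabeled target data, and is evaluated on the target. Much of the theory controls the target risk through a discrepancy between the domains (Ben-David et al., 2010). Acuna et al. (2021) and Wang and Mao (2024) developed this approach for general $f$-divergences.

Cheng et al. (2026) argue that no fixed divergence suits every shift. They insert a learnable monotone transform $\tau$ into the variational representation, following Birrell et al. (2022), and select a Cressie–Read index $\beta$ from data. Their bounds contain a discrepancy term that need not vanish as the samples grow, and they have no matching lower bounds. Three questions therefore remain. What is the best target risk attainable under a given divergence? What does it cost to learn the divergence and the transform? What does a tighter representation buy?

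We answer these questions for covariate shift with unrestricted labels. Some restriction on the density ratio is necessary here, even when the ratio is bounded (Ben-David and Urner, 2012). The tighter representation suggests a natural one, because it is exact when the ratio is a monotone transform of a critic.

**Contributions.** (i) We construct one learner whose target-risk bound holds for every pair of domains, without a bound on the density ratio (Theorem 3.1). (ii) We bound its approximation error by the variational gap (Corollary 3.3). (iii) We show that it is minimax optimal over every $f$-divergence ball (Theorem 3.4). (iv) We identify a best divergence for each shift and show that the learner matches its guarantee (Theorem 4.1). We also evaluate the rates for the whole Cressie–Read family (Corollary 4.2).

## 2. Divergences and Monotone Critics

Let $P$ and $Q$ be the source and target laws on $\mathcal X\times\mathcal Y$. We observe $n_s$ labeled draws from $P$ and $n_t$ unlabeled draws from $Q$, all independent. Put $n=\min(n_s,n_t)\ge3$.

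The loss takes values in $[0,1]$. Write $\ell_h(x,y)=\ell(h(x),y)$ and $R_Q(h)=Q\ell_h$. The class $\{\ell_h:h\in\mathcal H\}$ has pseudo-dimension at most $d$, where $d\geq1$. For the binary 0–1 loss, this dimension is the VC dimension of $\mathcal H$.

The norm of $L^p(P)$ is $\|\cdot\|_p$. For a signed measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$. The measure with density $w(x)$ relative to $P$ is $wP$, and *covariate shift* means $Q=w_0P$. Constants $c,C$ are universal unless stated otherwise. We make the usual assumption that suprema and approximate minimizers are measurable.

A *generator* is a convex $f:[0,\infty)\to[0,\infty]$ that is finite on $[1/2,2]$ and has $f(1)=0$. Nonnegativity can be arranged by adding a multiple of $t-1$. Under covariate shift, $D_f(Q\|P)=Pf(w_0)$. For a class $\mathcal G$ of real-valued critics on $\mathcal X$, the tighter variational representation (Tighter-VR) is

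$$
D_f^{\mathcal G}(Q\|P)=\sup_{g\in\mathcal G,\ \tau\text{ nondecreasing}}\{Q[\tau\circ g]-P[f^*(\tau\circ g)]\}\le D_f(Q\|P).
$$

The supremum is over pairs for which both expectations are finite. The associated class of weights is

$$
\mathcal W=\{\tau\circ g:\ g\in\mathcal G,\ \tau:\mathbb R\to[0,\infty)\text{ nondecreasing}\}.
$$

If $w_0\in\mathcal W$, the optimal critic $f'(w_0)$ is a monotone transform of a member of $\mathcal G$, whatever $f$ is. We impose no Lipschitz or boundedness condition on $\tau$.

**Definition 2.1 (Critic complexity).** Let $k\ge1$ and $r\ge0$ be integers. The class $\mathcal G$ has *complexity $(k,r)$* if, for every set $S$ of at most $n$ points, it splits into at most $2^r$ subclasses with the following property. Within each subclass, the sets $\{x\in S:g(x)>t\}$, as $g$ and $t$ vary, have VC dimension at most $k$.

If all superlevel sets belong to one class of VC dimension $k$, the complexity is $(k,0)$. An example is ellipsoidal level sets whose center and shape change with the level. If the comparisons $\mathbf 1\{g(x)>g(x')\}$ have VC dimension $p$, Sauer's lemma leaves at most $(n^2+1)^p$ orderings of $S$. The complexity is then $(1,O(p\log n))$. This covers linear critics and fixed-size ReLU networks.

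**Definition 2.2 (Shift modulus).** For integrable $w\ge0$, define

$$
\begin{aligned}
K_\alpha(w)&=\inf_{w=w_1+w_2,\ w_1,w_2\ge0}\{\|w_1\|_1+\sqrt\alpha\,\|w_2\|_2\},\\
\Lambda_\alpha(w)&=\inf_{t\ge0}\{P(w-t)_++\alpha t\},\qquad
L_\alpha(w)=\sum_{j\ge0}4^{-j}\Lambda_{8^j\alpha}(w),\\
\Psi_n(w)&=K_{d/n}(w)+\Lambda_{r/n}(w)+L_{k/n}(w).
\end{aligned}
$$

These quantities depend only on the law of $w$. The first two are classical $K$-functionals. If $w^\downarrow$ is the nonincreasing rearrangement of $w$ on $(0,1]$, then

$$
\Lambda_\alpha(w)=\int_0^{\alpha\wedge1}w^\downarrow(t)\,dt,\qquad
L_\alpha(w)\asymp\int_0^1w^\downarrow(t)\min\{1,(\alpha/t)^{2/3}\}\,dt. \tag{1}
$$

## 3. Domain Adaptation with a Learned Transform

We first give a bound for arbitrary domains and then show that it is optimal. Proofs are in Appendix B.

### 3.1. Target-Risk Bound

**Theorem 3.1.** *Let $\mathcal G$ have complexity $(k,r)$. For all $P$ and $Q$, the risk estimate $\widehat R$ of Section 5 satisfies*

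$$
\mathbb E\sup_{h\in\mathcal H}|\widehat R(h)-R_Q(h)|\le C\inf_{w\in\mathcal W}\big\{\|Q-wP\|+\Psi_n(w)\big\}. \tag{2}
$$

*The same bound holds for the excess risk $\mathbb ER_Q(\hat h)-\inf_{\mathcal H}R_Q$ of the returned hypothesis. The procedure uses only the data, $\ell$, $\mathcal H$ and $\mathcal G$.*

*Remark 3.2 (Interpretation).* The term $\|Q-wP\|$ accounts for critic misspecification and for any change in the label mechanism. The term $K_{d/n}$ is present even when the density ratio is known. The other two terms are the price of learning it.

For bounded $w$, those terms are $O(r/n)$ and $O((k/n)^{2/3})$. Uniform convergence over critics would give $\sqrt{(k+r)/n}$. If $k,r\le d$, Lemma A.1 gives $\Psi_n\le6K_{d/n}$. In that case, learning the critic and the transform costs only a constant factor, however heavy the tail of the ratio.

The next result gives tightness of the representation a statistical meaning.

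**Corollary 3.3 (Variational gap).** *Suppose $Q=w_0P$ and $D_{\rm KL}(Q\|P)<\infty$. Put $\mathrm{gap}=D_{\rm KL}(Q\|P)-D^{\mathcal G}_{\rm KL}(Q\|P)$. Then*

$$
\mathbb ER_Q(\hat h)-\inf_{\mathcal H}R_Q\le C\big(\sqrt{\mathrm{gap}}+\Psi_n(w_0)\big).
$$

*Conversely, for every $n_s$ and $a\in(0,1/4]$, there is a family of covariate shifts with constant critics, $d=1$, $\|Q-P\|=a$ and $\mathrm{gap}\le a^2$, on which every learner has worst-case expected excess risk at least $a/16$.*

### 3.2. Minimax Risk for Every Divergence

For the lower bound we use binary labels and the 0–1 loss. Define

$$
\mathfrak M_n(f,\rho)=\sup_{\mathcal X,\mathcal H,\mathcal G}\ \inf_{\hat h}\ \sup_{\substack{Q=w_0P,\ w_0\in\mathcal W\\ D_f(Q\|P)\le\rho}}\Big\{\mathbb ER_Q(\hat h)-\inf_{\mathcal H}R_Q\Big\}.
$$

Here $\mathcal H$ has VC dimension at most $d$ and $\mathcal G$ has complexity $(k,r)$. The learner may know $f$ and $\rho$, randomize, and output any classifier. Let $\mathcal B(f,\rho)$ be the set of random variables $w\ge0$ with $\mathbb Ew=1$ and $\mathbb Ef(w)\le\rho$.

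**Theorem 3.4 (Minimax risk).** *Let $n_t\ge n_s=n$ and $d,k,r\le n$. For every generator $f$ and every $\rho>0$,*

$$
c\,\kappa\sup_{w\in\mathcal B(f,\rho)}\Psi_n(w)\ \le\ \mathfrak M_n(f,\rho)\ \le\ C\sup_{w\in\mathcal B(f,\rho)}\Psi_n(w),
\qquad \kappa=\frac{\rho}{\rho+f(1/2)+f(2)}.
$$

*The learner of Theorem 3.1 attains the upper bound for all $(f,\rho)$ simultaneously. The lower bound holds even if the target covariate distribution is known exactly.*

The factor $\kappa$ does not depend on $n,d,k,r$. Call $(f,\rho)$ *regular* if $\rho\ge f(1/2)+f(2)$. For regular pairs $\kappa\ge1/2$, so both constants are universal.

## 4. Adaptive Selection of the Divergence

A given shift lies in many divergence balls. An ideal selection rule would know the shift and pick the ball with the smallest minimax risk. The next theorem computes what this rule achieves.

**Theorem 4.1 (The best divergence for a shift).** *Under the conditions of Theorem 3.4, every $w\ge0$ with $\mathbb Ew=1$ satisfies*

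$$
\inf\{\mathfrak M_n(f,\rho):\ (f,\rho)\text{ regular},\ w\in\mathcal B(f,\rho)\}\ \asymp\ \Psi_n(w),
$$

*with universal constants.*

For $w_0\in\mathcal W$, Theorem 3.1 therefore matches ideal selection over all regular pairs. The proof builds a best generator from a Huberized $\chi^2$ generator and hinge functions $(t-t_j)_+$, whose thresholds are determined by the tail of $w$.

Now consider the Cressie–Read generators

$$
f_\beta(t)=\frac{t^\beta-\beta t+\beta-1}{\beta(\beta-1)},
$$

extended by continuity at $\beta=0,1$.

**Corollary 4.2 (Cressie–Read rates).** *Under the conditions of Theorem 3.4, $\mathfrak M_n(f_\beta,\rho)$ has the following order, with constants depending only on $\beta$ and $\rho$.*

| Index | Minimax excess target risk |
|---|---|
| $\beta<1$ | $1$ |
| $\beta=1$ (KL) | $1/\log\big(en/\max(d,k,r)\big)$ |
| $1<\beta\le2$ | $\big((d+k+r)/n\big)^{1-1/\beta}$ |
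| $2<\beta<3$ | $\sqrt{d/n}+\big((k+r)/n\big)^{1-1/\beta}$ |
| $\beta=3$ | $\sqrt{d/n}+\big((k\log(en/k)+r)/n\big)^{2/3}$ |
| $\beta>3$ | $\sqrt{d/n}+(k/n)^{2/3}+(r/n)^{1-1/\beta}$ |

Up to Pearson's $\chi^2$ at $\beta=2$, a dimension of the critic costs as much as a dimension of the classifier. Beyond that point the critic becomes cheaper. The cost of its level sets stops improving at $\beta=3$, where the logarithm is necessary.

## 5. Training Algorithm

The learner estimates weights, chooses pseudo-labels against the critics, and minimizes a corrected risk. Put $\mathcal V=\{1+w:w\in\mathcal W\}$. For $a,b>0$, define

$$
\phi(a,b)=\frac{a-b}{a+b},\qquad \Delta(a,b)=\frac{(a-b)^2}{a+b}.
$$

**Pooling.** Let $N=\lfloor n/3\rfloor$. Toss $3N$ fair coins $Z_i$. Take an unused source point when $Z_i=1$ and an unused target point otherwise. This gives i.i.d. triples $(X_i,Y_i,Z_i)$, with $Y_i$ observed only when $Z_i=1$. Split them into three folds of size $N$, with empirical means $\widehat E_1,\widehat E_2,\widehat E_3$.

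**Step 1: weights.** Given a query $x$, append $(X,Z)=(x,1)$ to the first fold. With $\widehat E$ the mean over this enlarged fold, put

$$
T(b,a)=\widehat E\big[\phi(b,a)-\tfrac12Z(b-a)\big].
$$

Choose $\hat a\in\mathcal V$ minimizing $\sup_{b\in\mathcal V}T(b,a)$ to within $1/N$, by a rule symmetric in the $N+1$ points. Set $\hat v(x)=\hat a(x)$.

**Step 2: pseudo-labels.** For candidate labels $y\in\mathcal Y^N$ on the third fold, define

$$
\begin{aligned}
D_y(a,h)&=\widehat E_2[Z(\hat v-a)\ell_h]-2\widehat E_3[\phi(\hat v,a)\,\ell_h(X,y)],\\
\Gamma(y)&=\sup_{a\in\mathcal V,\,h\in\mathcal H}\big\{|D_y(a,h)|-12\,\widehat E_2[Z\Delta(\hat v,a)]\big\}.
\end{aligned}
$$

Choose $\hat y$ minimizing $\Gamma$ to within $1/N$, and write $\hat\ell_h=\ell_h(X,\hat y)$. This step sees only the covariates of the third fold, and not which domain they came from.

**Step 3: risk estimate.** Put

$$
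\widehat R(h)=2\widehat E_3\big[\hat\ell_h+Z\hat v(\ell_h-\hat\ell_h)-Z\ell_h\big].
$$

Return $\hat h\in\mathcal H$ minimizing $\widehat R$ to within $1/N$.

## 6. Other Related Work

**Covariate shift.** Cortes et al. (2010) analyze importance weighting with weights of finite second moment. Hanneke and Kpotufe (2019) and Ma et al. (2023) obtain minimax transfer rates by relating source and target excess risks or by assuming a correct regression model. Kim et al. (2022) use multicalibration to compete with a class of propensity scores. Xu et al. (2025), Liu et al. (2026), and Wang and Goel (2026) estimate or clip unbounded ratios.

Adil and Błasiok (2025) study target means of unrestricted labels. For exponential families with $p$ parameters, their efficient algorithm uses order $p\varepsilon^{-8}$ samples. Theorem 3.1, applied to a single function, gives $\widetilde O(p\varepsilon^{-2})$ under bounded $\chi^2$. Under a bounded divergence of index $\beta>2$, it gives $O(\varepsilon^{-2})+\widetilde O(p\varepsilon^{-\beta/(\beta-1)})$. Our procedure is not computationally efficient. We know of no earlier matching bounds for general $f$ with an unknown, unbounded ratio and unrestricted labels.

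**Second-order bias correction.** Step 3 has the augmented inverse-probability form of Robins et al. (1994). The closest precursor of Step 2 is the work of Wang and Shah (2020). They match moments across folds for sparse logistic propensities, allowing arbitrary outcome regressions but requiring overlap. Gu et al. (2026) and Gu (2026) obtain squared stochastic errors for black-box nuisance classes. The possibility of a second-order nuisance error is thus known. Our contribution is its sharp form under arbitrary tails and an unknown monotone transform. The correlated perturbations in our lower bound follow the idea of Robins et al. (2009).

**Empirical-process tools.** Step 1 is modeled on $\rho$-estimation (Baraud et al., 2017). Appending the query point is a device also used in Venn–Abers prediction (Vovk and Petej, 2014). We use offset Rademacher processes (Liang et al., 2015). For classes with VC level sets, Giné and Koltchinskii (2006) give entropy bounds with logarithmic factors, which Lemma A.2 avoids.

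## 7. Conclusion

When the density ratio is a monotone transform of a critic, the modulus $\Psi_n$ determines the minimax target risk under every $f$-divergence. Adapting to the divergence costs only a constant factor. Slack in the variational representation costs its square root.

**Limitations.** The bounds are in expectation, and we make no computational claim. The lower bounds are worst-case over classes of a given complexity, so particular classes may admit faster rates. Optimality is proved for $n_t\ge n_s$ with no additional unlabeled source sample. The factor $\kappa$ leaves open the sharp dependence on a vanishing radius.

## A. Technical Lemmas

Write $\mathcal N(\mathcal F,\delta,L^2(\nu))$ for a covering number and $\varepsilon_i$ for independent Rademacher signs. We use the following bound of Haussler (1995). A $[0,1]$-valued class of pseudo-dimension at most $d$ has log covering number at most $Cd\log(2/\delta)$ in $L^1(\nu)$ and $L^2(\nu)$, for every probability measure $\nu$ and $\delta\le1$. Dudley's entropy integral, with $\nu$ proportional to $c_i^2$, then gives

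$$
\mathbb E_\varepsilon\sup_h\Big|\sum_i\varepsilon_ic_i\ell_h(x_i,y_i)\Big|\le C\Big(d\sum_ic_i^2\Big)^{1/2} \tag{3}
$$

for any fixed points and coefficients.

**Lemma A.1.** *The functionals in Definition 2.2 are monotone, subadditive and positively homogeneous in $w$. They also have the following properties.*

1. $\Psi_n(1)\|w\|_1\le\Psi_n(w)\le4\|w\|_1$, *and* $\Psi_N\le(n/N)\Psi_n$ *for* $N\le n$.
2. $K_{\lambda\alpha}\le\sqrt\lambda K_\alpha$ *for* $\lambda\ge1$, $\ \Lambda_\alpha\le K_\alpha$, *and* $L_\alpha\le4K_\alpha$.
3. *If $v\ge1$ and $p_s=P(s\le v<2s)$ for $s=1,2,4,\dots$, then*

$$
\sum_ss\min(p_s,\alpha)\le4\Lambda_\alpha(v),\qquad \sum_ss\min(p_s,\alpha^{2/3}p_s^{1/3})\le16L_\alpha(v).
$$

*Proof.* The structural and scaling properties follow from the definitions. For item 1, note that $K_\alpha(w)/\|w\|_1\in[1\wedge\sqrt\alpha,1]$ and $\Lambda_\alpha(w)/\|w\|_1\in[1\wedge\alpha,1]$. Constant $w$ attains the lower endpoints.

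For item 2, use $(w_1+w_2-t)_+\le w_1+w_2^2/(4t)$ and optimize $t$ to get $\Lambda_\alpha\le K_\alpha$. Hence $L_\alpha\le\sum_j4^{-j}8^{j/2}K_\alpha\le4K_\alpha$.

For item 3, fix $t\ge0$. The terms with $s\le2t$ total at most $4t\alpha$, and the others total at most $2P(v-t)_+$. This proves the first inequality. The second follows from

$$
\min(p,\alpha^{2/3}p^{1/3})\le4\sum_j4^{-j}\min(p,8^j\alpha),
$$

which is seen by taking the least $j$ with $8^j\alpha\ge p$. ∎

**Lemma A.2 (Entropy of monotone transforms).** *Let $\mathcal U$ consist of the $[0,1]$-valued members of $\mathcal W$. If the probability measure $\nu$ is supported on at most $n$ points, then*

$$
\log\mathcal N(\mathcal U,\delta,L^2(\nu))\le r+Ck/\delta\qquad(0<\delta\le1).
$$

*Proof.* It suffices to treat one subclass in Definition 2.1. On the support of $\nu$, all sets $\{u>t\}$ then lie in a class $\mathcal A$ of VC dimension at most $k$. Let $m$ be the least integer with $2^{-m}\le\delta/2$.

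We encode $u$ by a binary tree of depth $m$. A node at depth $l<m$ carries a closed dyadic interval of length $2^{-l}$ and a set $S$ of points. The root carries $[0,1]$ and the whole support. For each possible $(S,l)$, fix a net of $\{A\cap S:A\in\mathcal A\}$ with symmetric-difference error at most $8^{-(m-l)}\nu(S)$. By Haussler's bound, its log size can be taken at most $Ck(m-l)$.

At a node with midpoint $t$, choose the net element closest to $\{u>t\}\cap S$. Send its points to the upper child and the remaining points to the lower child. Let $\tilde u(x)$ be the midpoint of the leaf reached by $x$. The logarithm of the number of possible $\tilde u$ is at most

$$
\sum_{l<m}2^lCk(m-l)\le C'k2^m.
$$

Points misrouted at depth $l$ have total mass at most $8^{-(m-l)}$. If a point is first misrouted there, both $u$ and $\tilde u$ lie in that node's interval. Therefore

$$
\nu(u-\tilde u)^2\le4^{-m}+\sum_{l<m}8^{-(m-l)}4^{-l}\le2\cdot4^{-m}\le\delta^2.\qquad∎
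$$

**Lemma A.3 (Weighted offset bound).** *Let $\omega_i\in[0,1]$, $M=\sum_i\omega_i>0$ and $\nu=\omega/M$. Suppose a class $\mathcal F$ of $[-1,1]$-valued vectors satisfies $\log\mathcal N(\mathcal F,\delta,L^2(\nu))\le C_0(r+k'/\delta)$ for $\delta\le1$, where $k'\ge1$. For $c_0>0$,*

$$
\mathbb E\sup_{u\in\mathcal F}\Big\{\Big|\sum_i\varepsilon_i\omega_iu_i\Big|-c_0\sum_i\omega_iu_i^2\Big\}\le C\min\{M,\ r+k'^{2/3}M^{1/3}\},
$$

*where $C$ depends only on $c_0$ and $C_0$.*

*Proof.* The bound $M$ is immediate and suffices when $M\le k'$. Otherwise take a net of radius $\delta=(k'/M)^{1/3}$, and let $u^\circ$ approximate $u$. Then

$$
\sum_i\omega_iu_i^2\ge\tfrac12\sum_i\omega_i(u_i^\circ)^2-M\delta^2.
$$

Since $\omega_i^2\le\omega_i$, each variable $V=\pm\sum_i\varepsilon_i\omega_iu_i^\circ-\frac{c_0}2\sum_i\omega_i(u_i^\circ)^2$ satisfies $\mathbb Ee^{c_0V}\le1$. Their expected maximum is thus at most $C(r+k'/\delta)$.

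The remainders $u-u^\circ$ have norm at most $\delta$. Dudley's integral bounds their contribution by

$$
C\sqrt M\int_0^\delta\sqrt{r+k'/t}\,dt\le C\big(r+M\delta^2+\sqrt{Mk'\delta}\big).
$$

Finally, $k'/\delta=M\delta^2=\sqrt{Mk'\delta}=k'^{2/3}M^{1/3}$. ∎

For the next lemma, fix $w\in\mathcal W$ with $\eta=\|Q-wP\|<\infty$, and put $v=1+w$. Let $E$ denote expectation over one pooled triple. For every $u(X,Y)$ with $|u|\le1$,

$$
|E[Zvu]-Eu|=\tfrac12|(wP-Q)u|\le\eta/2. \tag{4}
$$

For $a\in\mathcal V$, write $\phi_a=\phi(a,v)$ and $\Delta_a=\Delta(a,v)$, and let

$$
\mathcal F_a=\{\phi_a,\phi_a^2\}\cup\{\phi_a\ell_h:h\in\mathcal H\}.
$$

**Lemma A.4 (Uniform deviation with unbounded weights).** *Let $\widehat E$ average $m\le n$ i.i.d. pooled triples. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C(\eta+\Psi_m(v))$ such that, for all $a\in\mathcal V$, $u\in\mathcal F_a$ and $\xi\in\{1,Zv\}$,*

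$$
|\widehat E[\xi u]-Eu|\le\Xi+\tfrac18E\phi_a^2. \tag{5}
$$

*Consequently,*

$$
E\phi_a^2\le\tfrac87\big(\widehat E[Z\Delta_a]+\Xi\big). \tag{6}
$$

*Proof.* Fix $\xi$ and define

$$
\Xi_\xi=\sup_{a,\,u\in\mathcal F_a}\big\{|(\widehat E-E)[\xi u]|-\tfrac1{32}(\widehat E+E)[\xi\phi_a^2]\big\}.
$$

This is nonnegative, as $a=v$ shows. Taking $u=\phi_a^2$ gives $(\widehat E+E)[\xi\phi_a^2]\le4E[\xi\phi_a^2]+2\Xi_\xi$. Together with (4), this proves (5) with $\Xi=2\max_\xi\Xi_\xi+\eta$. Inequality (6) follows because $v\phi_a^2\le\Delta_a$.

It remains to bound $\mathbb E\Xi_\xi$. By Jensen's inequality, we may replace both occurrences of $E$ by the mean over an independent sample. The offset is invariant under swaps between the two samples. Symmetrization and $u^2\le\phi_a^2$ therefore give

$$
\mathbb E\Xi_\xi\le2\,\mathbb E\sup_{u\in\bigcup_a\mathcal F_a}\big\{|\widehat E[\varepsilon\xi u]|-\tfrac1{32}\widehat E[\xi u^2]\big\}.
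$$

This supremum is at most the sum of the corresponding suprema over the shells $S_s=\{s\le v<2s\}$, $s=1,2,4,\dots$.

At each point of $S_s$, $\phi_a$ is a $4$-Lipschitz function of $t=a/(a+s)$, since its derivative is $2sv/(st+v(1-t))^2\le4$. The function $a/(a+s)$ belongs to $\mathcal U$. By Lemma A.2 and Haussler's bound, the class restricted to $S_s$ has log covering number at most $C(r+(k+d)/\delta)$.

Apply Lemma A.3 with $\omega_i=\xi_i\mathbf 1_{S_s}(X_i)/(2s)$ and $M_s=\sum_i\omega_i$. The shell contributes at most $Cs\,\mathbb E\chi(M_s)/m$, where

$$
\chi(M)=\min\{M,\ r+(k+d)^{2/3}M^{1/3}\}.
$$

Put $p_s=P(S_s)$ and $\eta_s=|Q-wP|(S_s)$. For either choice of $\xi$, we have $\mathbb EM_s\le m(p_s+\eta_s/s)$. The function $\chi$ is nondecreasing, concave and subadditive, and $\chi(M)\le M$. Hence

$$
\mathbb E\Xi_\xi\le C\eta+\frac Cm\sum_ss\,\chi(mp_s)\le C\big(\eta+\Lambda_{r/m}(v)+L_{k/m}(v)+L_{d/m}(v)\big)
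$$

by Lemma A.1(3). The inequality $L_{d/m}\le4K_{d/m}$ completes the proof. ∎

The lower bounds use the following construction, with labels in $\{\pm1\}$. The domain consists of at most $2k$ copies of $\mathbb F_2^k$, called *slabs*, and one extra atom. Choose independent uniform $\theta_i\in\mathbb F_2^k\setminus\{0\}$ and $\sigma\in\{\pm1\}$. Put $\psi_i(x)=(-1)^{\theta_i\cdot x}$. On slab $i$, let

$$
P(x,y)=p_i2^{-k-1}\big(1+a_i\psi_i(x)+\sigma b_iy\psi_i(x)\big),\qquad Q_X(x)=q_i2^{-k}.
$$

The atom carries the remaining masses and has a fair label. The target shares the conditional label law of the source. The density ratio on slab $i$ is thus $(q_i/p_i)/(1+a_i\psi_i)$, while $Q_X$ does not depend on $(\theta,\sigma)$.

**Lemma A.5.** *There is a universal $\gamma\in(0,1/2]$ with the following property. Suppose that for every $i$,*

$$
\tfrac1{8k}\le a_i\le\tfrac14,\qquad 0<b_i\le\tfrac14,\qquad n_sp_i(a_i^2+b_i^2)\le\gamma k.
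$$

*Then every learner has average excess risk at least $\frac14\sum_iq_ia_ib_i$ relative to the two constant classifiers.*

*Proof.* On slab $i$, the conditional label mean is $\sigma b_i(\psi_i-a_i)/(1-a_i^2)$. Put $G=\sum_iq_ia_ib_i/(1-a_i^2)$. The better constant classifier has risk $(1-G)/2$, and $\hat h$ has risk $(1-Q[Y\hat h])/2$. It suffices to prove $\mathbb EQ[Y\hat h]\le G/2$.

Let $\mathsf L$ be the likelihood ratio of the source sample relative to the law with all $a_i=b_i=0$. Write $\mathbb E_0$ for expectation under that law. For independent parameters $(\theta,\sigma)$ and $(\theta',\sigma')$, orthogonality of parities gives

$$
\mathbb E_0[\mathsf L\mathsf L']=\Big(1+\sum_ip_i(a_i^2+\sigma\sigma'b_i^2)\mathbf 1\{\theta_i=\theta_i'\}\Big)^{n_s}.
$$

Thus $|\mathbb E_0[\mathsf L\mathsf L']-1|\le U$, where $U=\exp(\gamma k\,\#\{i:\theta_i=\theta_i'\})-1$. The matches are independent, each with probability $\delta\le2^{1-k}$. Using $e^{\gamma k}-1\le\gamma ke^{k/2}$ and $\sqrt e<2$, we obtain

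$$
\begin{aligned}
\mathbb EU&\le\exp\big(2k\delta(e^{\gamma k}-1)\big)-1\le C\gamma,\\
\mathbb E[U\mathbf 1\{\theta_i=\theta_i'\}]&\le\delta\big(e^{\gamma k}(1+C\gamma)-1\big)\le C'\gamma/k^2.
\end{aligned}
$$

Since $\mathbb E\sigma\sigma'=0$, Cauchy–Schwarz under $\mathbb E_0$ gives, for every $x$,

$$
|\mathbb E[\sigma\hat h(x)]|^2\le\mathbb E_0\big(\mathbb E_{\theta,\sigma}[\sigma\mathsf L]\big)^2\le\mathbb EU.
$$

The same argument, averaged over slab $i$, gives

$$
2^{-k}\sum_x|\mathbb E[\sigma\psi_i(x)\hat h(x)]|^2\le\mathbb E[U\mathbf 1\{\theta_i=\theta_i'\}].
$$

For small enough $\gamma$, these bounds are at most $1/16$ and $a_i^2/16$, respectively. Slab $i$ then contributes at most $q_ib_i(a_i/4+a_i/4)/(1-a_i^2)$ to $\mathbb EQ[Y\hat h]$. These contributions sum to $G/2$. ∎

## B. Proofs

### B.1. Proof of Theorem 3.1

Fix $w\in\mathcal W$ with $\eta=\|Q-wP\|<\infty$, and keep the notation of Lemma A.4. Put $\mathcal E=\eta+\Psi_n(v)$. Since $1\le\|w\|_1+\eta$, Lemma A.1 gives $\Psi_n(1)\le\Psi_n(w)+4\eta$. Hence $\mathcal E\le5\eta+2\Psi_n(w)$. Also $1/N\le C\mathcal E$. It suffices to bound the left side of (2) by $C\mathcal E$.

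We use three elementary facts about positive numbers:

$$
a-v=2v\phi(a,v)+\Delta(a,v), \tag{7}
$$

$$
\phi(b,a)=\phi(b,v)-\phi(a,v)+\phi(b,v)\phi(a,v)\phi(b,a), \tag{8}
$$

$$
\Delta(a,v)\le4\Delta(a,b)+4\Delta(b,v). \tag{9}
$$

Identity (8) is the subtraction formula for $\tanh$, since $\phi(a,b)=\tanh(\frac12\log(a/b))$. Inequality (9) follows from $(\sqrt a-\sqrt b)^2\le\Delta(a,b)\le2(\sqrt a-\sqrt b)^2$.

Write $\hat\phi=\phi(\hat v,v)$ and $\hat\Delta=\Delta(\hat v,v)$.

**The weights.** Run the optimization in Step 1 on $N+1$ i.i.d. pooled points. By (7), (5) and (6), every $a\in\mathcal V$ satisfies

$$
T(a,v)=\widehat E\phi_a-\widehat E[Zv\phi_a]-\tfrac12\widehat E[Z\Delta_a]\le3\Xi-\tfrac15\widehat E[Z\Delta_a].
$$

Antisymmetry of $T$ and the choice of $\hat a$ imply

$$
\tfrac15\widehat E[Z\Delta_{\hat a}]-3\Xi\le T(v,\hat a)\le\sup_bT(b,v)+\tfrac1N\le3\Xi+\tfrac1N.
$$

By exchangeability, the expectation of $\widehat E[Z\Delta_{\hat a}]$ equals the expectation of its last summand. That summand vanishes when $Z=0$. When $Z=1$, the sample is exactly the one used to define $\hat v(X)$. Therefore

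$$
\mathbb E\,E[Z\hat\Delta]\le C\mathcal E,\qquad \mathbb E\,E\hat\phi^2\le C\mathcal E. \tag{10}
$$

The second bound uses (4) and $v\hat\phi^2\le\hat\Delta$.

**Two processes indexed only by $\mathcal H$.** Define

$$
\begin{aligned}
A_1&=\sup_h\big|\widehat E_2[Zv\hat\phi\ell_h]-\widehat E_3[\hat\phi\ell_h]\big|,\\
A_2&=\sup_h\big|\widehat E_3[(Zv-1)(1+2\hat\phi)(\ell_h-\hat\ell_h)]\big|.
\end{aligned}
$$

We claim that

$$
\mathbb EA_1+\mathbb EA_2\le C\big(\eta+K_{d/N}(v)\big)\le C\mathcal E. \tag{11}
$$

For $A_1$, condition on the first fold. The two population means differ by at most $\eta/2$, by (4). Symmetrize each empirical mean and split $v=v_1+v_2$. The $v_1$ part costs at most $C\|v_1\|_1$. By (3) and Jensen's inequality, the $v_2$ part costs at most $C\sqrt{d/N}\|v_2\|_2$. The unweighted mean costs at most $CK_{d/N}(1)\le CK_{d/N}(v)$.

For $A_2$, condition on the first two folds and on all pairs $(X_i,Y_i)$ of the third fold, including the unobserved labels. This fixes $\hat\phi$ and $\hat y$. The indicators $Z_i$ remain independent, with means $\pi(X_i,Y_i)$, where $\pi=dP/d(P+Q)$. Centering costs at most $3E|\pi v-1|=3\eta/2$ in expectation. Symmetrize the centered process and split $v$ as before. Applying (3) to the points $(X_i,Y_i)$ and to the points $(X_i,\hat y_i)$ proves (11).

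**The pseudo-labels.** We first show that the true label vector $Y$ of the third fold makes $\Gamma$ small. Now let $\Xi$ be the larger of the variables in Lemma A.4 for folds 2 and 3. By (7) and (8),

$$
\begin{aligned}
D_Y(a,h)={}&2\big(\widehat E_2[Zv\hat\phi\ell_h]-\widehat E_3[\hat\phi\ell_h]\big)-2\big(\widehat E_2[Zv\phi_a\ell_h]-\widehat E_3[\phi_a\ell_h]\big)\\
&+\widehat E_2[Z(\hat\Delta-\Delta_a)\ell_h]-2\widehat E_3[\hat\phi\,\phi_a\,\phi(\hat v,a)\ell_h].
\end{aligned}
$$

By (5), the second term has absolute value at most $4\Xi+\frac12E\phi_a^2$. The last has absolute value at most $\widehat E_3\hat\phi^2+\Xi+\frac98E\phi_a^2$. Using (6) on fold 2 gives

$$
|D_Y(a,h)|\le2A_1+7\Xi+\widehat E_3\hat\phi^2+\widehat E_2[Z\hat\Delta]+3\widehat E_2[Z\Delta_a].
$$

By (9), $3\Delta_a\le12\Delta(\hat v,a)+12\hat\Delta$. Hence

$$
\Gamma(Y)\le B:=2A_1+7\Xi+\widehat E_3\hat\phi^2+13\widehat E_2[Z\hat\Delta].
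$$

Lemma A.4, (10) and (11) give $\mathbb EB\le C\mathcal E$.

The learner's choice satisfies $\Gamma(\hat y)\le B+1/N$. Evaluate both $\Gamma(Y)$ and $\Gamma(\hat y)$ at $a=v$. Since $D_{\hat y}(v,h)-D_Y(v,h)=2\widehat E_3[\hat\phi(\ell_h-\hat\ell_h)]$, we obtain

$$
\sup_h\big|\widehat E_3[\hat\phi(\ell_h-\hat\ell_h)]\big|\le B+\tfrac1N+12\widehat E_2[Z\hat\Delta]. \tag{12}
$$

**The risk estimate.** The unobservable estimate $R^\circ(h)=2\widehat E_3[(1-Z)\ell_h]$ has mean $R_Q(h)$. By symmetrization and (3), its expected uniform error is at most $CK_{d/N}(1)\le C\mathcal E$. Moreover,

$$
\widehat R(h)-R^\circ(h)=2\widehat E_3[(Z\hat v-1)(\ell_h-\hat\ell_h)].
$$

Identity (7) gives

$$
Z\hat v-1=(Zv-1)(1+2\hat\phi)+2\hat\phi+Z\hat\Delta.
$$

The three resulting terms are controlled by (11), (12) and (10), respectively. This proves (2). The excess risk of $\hat h$ is at most $2\sup_h|\widehat R(h)-R_Q(h)|+1/N$. ∎

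### B.2. Proof of Corollary 3.3

For KL, $f^*(t)=e^t-1$. Optimizing over an additive constant in $\tau$ turns the variational objective into

$$
Q[\tau\circ g]-\log Pe^{\tau\circ g}=D_{\rm KL}(Q\|P)-D_{\rm KL}(Q\|wP),\qquad w=\frac{e^{\tau\circ g}}{Pe^{\tau\circ g}}\in\mathcal W.
$$

Pinsker's inequality gives $\inf_{w\in\mathcal W}\|w-w_0\|_1\le\sqrt{2\,\mathrm{gap}}$. Lemma A.1 gives $\Psi_n(w)\le\Psi_n(w_0)+4\|w-w_0\|_1$. The upper bound now follows from Theorem 3.1.

For the converse, apply Lemma A.5 with one slab, $p_1=q_1=1$, $a_1=a$, $b_1=1/4$, and a sufficiently large parity dimension. Then $\|Q-P\|=a$. With constant critics, $\mathrm{gap}=D_{\rm KL}(Q\|P)=-\frac12\log(1-a^2)\le a^2$. ∎

### B.3. Proof of Theorem 3.4

The upper bound is Theorem 3.1 with $w=w_0$.

For the lower bound, fix $w\in\mathcal B(f,\rho)$. Let $\tilde w$ be the nonincreasing rearrangement of $\max(w,2)$ on $(0,1]$. Then

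$$
\Psi_n(w)\le\Psi_n(\tilde w),\qquad \int\tilde w\le3,\qquad \int f(\tilde w)\le\rho+f(2).
$$

Put $\lambda=\kappa\min(1/6,\gamma)$.

Each instance below consists of an active part and one atom with a fair label. On the active part, the ratio is at least $1$, the target mass is at most $3\lambda$, and the contribution to the divergence is at most $\lambda\int f(\tilde w)$. The ratio at the atom therefore lies in $[1-3\lambda,1]$. Convexity gives

$$
D_f(Q\|P)\le\lambda(\rho+f(2))+6\lambda f(1/2)\le\rho.
$$

Within each family $Q_X$ is fixed, so revealing it does not help the learner.

**The term $K_{d/n}$.** Let the active part be $(0,1]\times\{1,\dots,d\}$, with uniform source measure of total mass $\lambda$ and ratio $\tilde w(t)$. Let $\mathcal G$ contain only the ratio. Let $\mathcal H$ consist of the classifiers that are constant on each of the $d$ copies and equal to $+1$ at the atom.

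By continuity, there is $M>0$ such that $b=\min(\tilde w/M,1)$ satisfies $\int b^2=d/n$. Then

$$
\int\tilde wb=\int(\tilde w-M)_++\sqrt{d/n}\,\|\tilde w\wedge M\|_2\ge K_{d/n}(\tilde w).
$$

Give copy $i$ the label mean $\sigma_ib(t)/2$, with independent uniform signs $\sigma_i$. The Bayes classifier belongs to $\mathcal H$. Flipping one sign changes the sample law by at most $4\lambda/3\le2/9$ in KL, hence by at most $1/3$ in total variation. At each point, any learner therefore disagrees with $\sigma_i$ with average probability at least $1/3$. It follows that

$$
\mathfrak M_n(f,\rho)\ge\lambda K_{d/n}(\tilde w)/6. \tag{13}
$$

**The term $L_{k/n}$.** Put $\alpha=k/n$ and $u_j=8^j\alpha$. Let $j_0$ be the largest $j\ge0$ with $2^j\le k$ and $u_j\le1$. Define $I_0=(0,u_0]$ and $I_j=(u_{j-1},u_j]$ for $1\le j\le j_0$.

Let $s_j\ge2$ be the largest power of two not exceeding the average of $\tilde w$ on $I_j$. This sequence is nonincreasing. Let $\mathcal J$ contain the last index at which each of its values occurs, and put

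$$
S=\alpha\sum_{j\in\mathcal J}2^js_j.
$$

We first show that

$$
L_\alpha(\tilde w)\le CS+4K_{1/n}(\tilde w). \tag{14}
$$

By (1), the terms of $L_\alpha$ with $j\le j_0$ total at most

$$
\frac43\sum_{j\le j_0}4^{-j}\int_{I_j}\tilde w\le\frac83\,\alpha\sum_{j\le j_0}2^js_j\le\frac{16}3S.
$$

If $u_{j_0+1}>1$, then $\Lambda_{u_j}\le8\Lambda_{u_{j_0}}$ for all $j>j_0$, so the remaining terms total at most $CS$. Otherwise $2^{j_0+1}>k$. Lemma A.1(2) then bounds them by $\sum_{j>j_0}\sqrt{k/2^j}\,K_{1/n}\le4K_{1/n}$. This proves (14).

For each $j\in\mathcal J$, create $2^j$ slabs, indexed by $l=1,\dots,2^j$, with parameters

$$
p=\lambda|I_j|2^{-j},\qquad \frac qp=\frac{s_j}{1+(l-\frac12)2^{-j}},\qquad a=b=2^{-j-3}.
$$

There are at most $2k$ slabs in total. Each satisfies $a\ge1/(8k)$ and $np(a^2+b^2)\le\lambda k/32$, so Lemma A.5 applies.

On slab $(j,l)$, every possible ratio $w_\theta$ satisfies

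$$
1+(l-1)2^{-j}<s_j/w_\theta<1+l2^{-j}. \tag{15}
$$

In particular, $1\le s_j/2<w_\theta<s_j$. Since $f$ is nondecreasing on $[1,\infty)$, Jensen's inequality on each $I_j$ gives the required divergence bound. The target mass is at most $\lambda\sum_js_j|I_j|\le3\lambda$.

Take $\mathcal G=\{w_\theta\}$. The numbers $s_j$, $j\in\mathcal J$, are distinct powers of two. By (15), all $w_\theta$ therefore rank the slabs in the same strict order, with the atom last. A set shattered by their superlevel sets cannot contain points from two different slabs, or a slab point and the atom. Within one slab there are at most $2^k+1$ traces: the empty set, the whole slab, and the sets $\{\psi=-1\}$. Thus $\mathcal G$ has complexity $(k,0)$.

Let $\mathcal H$ be the two constant classifiers. Since $|I_j|\ge\frac78\,8^j\alpha$, Lemma A.5 gives

$$
\mathfrak M_n(f,\rho)\ge\frac14\sum_{j\in\mathcal J}\lambda|I_j|\frac{s_j}2\,4^{-j-3}\ge c\lambda S.
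$$

Together with (13), (14) and $K_{1/n}\le K_{d/n}$, this yields $\mathfrak M_n(f,\rho)\ge c\lambda L_{k/n}(\tilde w)$.

**The term $\Lambda_{r/n}$.** Suppose $r\ge1$. Use only the slab with $j=0$ in the preceding construction, with $r$ in place of $k$. There are $2^r-1$ possible ratios, and the superlevel sets of each form a chain. The class therefore has complexity $(1,r)$. Lemma A.5 gives

$$
\mathfrak M_n(f,\rho)\ge c\lambda s_0r/n\ge c'\lambda\Lambda_{r/n}(\tilde w).
$$

Averaging the three lower bounds and taking the supremum over $w$ completes the proof. ∎

### B.4. Proof of Theorem 4.1

The lower bound follows from Theorem 3.4, since $\kappa\ge1/2$.

For the upper bound, let $H_M(t)=t^2/(4M)$ for $t\le2M$, and $H_M(t)=t-M$ otherwise. Since

$$
\sqrt\alpha\|w_2\|_2=\inf_{M>0}\{M\alpha+\|w_2\|_2^2/(4M)\},
$$

pointwise minimization over decompositions gives $K_\alpha(w)=\inf_M\{M\alpha+\mathbb EH_M(w)\}$. Thus $\Psi_n(\cdot)$ is an infimum of functionals $A+\mathbb EF(\cdot)$, where $A\ge0$ and

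$$
F(t)=H_M(t)+(t-t')_++\sum_{j\ge0}4^{-j}(t-t_j)_+.
$$

Each such $F$ is finite, nonnegative, nondecreasing and convex.

Choose a pair with $A+\mathbb EF(w+2)\le2\Psi_n(w+2)\le6\Psi_n(w)$. Set $f=(F-F(2))_+$ and $\rho=6\Psi_n(w)$. This generator vanishes on $[0,2]$, so $(f,\rho)$ is regular. Also $\mathbb Ef(w)\le\rho$. Every $w'\in\mathcal B(f,\rho)$ satisfies

$$
\Psi_n(w')\le A+F(2)+\rho\le12\Psi_n(w).
$$

The upper bound in Theorem 3.4 finishes the proof. ∎

### B.5. Proof of Corollary 4.2

Constants here may depend on $\beta$ and $\rho$. Write $f=f_\beta$. Suppose $u\ge0$ satisfies $\mathbb Eu\le1$ and $\mathbb Ef(1+u)\le C$. For $c\le1/2$, the variable $w=1+c(u-\mathbb Eu)$ has mean one and satisfies $w\ge cu$. By convexity,

$$
f(w)\le2c\big(f(1/2)+f(1+u)\big).
$$

Taking $c$ small shows that $\sup_{\mathcal B(f,\rho)}\Psi_n\ge c\Psi_n(u)$.

**Case $\beta<1$.** The generator grows at most linearly. Take $u=n\mathbf 1_{(0,1/n]}$, for which $\Psi_n(u)\ge1$.

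**Case $\beta=1$.** Put $\alpha=\max(d,k,r)/n$. Lemma A.1 gives $\Lambda_\alpha\le\Psi_n\le6K_\alpha$. The choice $u=\mathbf 1_{(0,\alpha]}/(\alpha\log(e/\alpha))$ proves the lower bound. Throughout the ball, $\mathbb E(w-M)_+\le C/\log(eM)$ for $M\ge1$. Truncation at $M=\alpha^{-1/4}$ proves the upper bound.

**Case $\beta>1$.** The ball is bounded in $L^\beta$, and every $u\ge0$ with $\|u\|_\beta\le1$ is allowed above. It therefore suffices to maximize each term of $\Psi_n$ over the unit ball of $L^\beta$.

Let $\beta'=\beta/(\beta-1)$. By (1) and the equality case of Hölder's inequality, the supremum of $\Lambda_\alpha$ is $\alpha^{1/\beta'}$. The supremum of $L_\alpha$ has order

$$
\Big(\int_0^1\min\{1,(\alpha/t)^{2\beta'/3}\}\,dt\Big)^{1/\beta'}\asymp
\begin{cases}
\alpha^{1/\beta'},&\beta<3,\\
(\alpha\log(e/\alpha))^{2/3},&\beta=3,\\
\alpha^{2/3},&\beta>3.
\end{cases}
$$

For $\beta\ge2$, the supremum of $K_\alpha$ is $\sqrt\alpha$, attained at $u=1$. For $\beta<2$, truncation at $\alpha^{-1/\beta}$ gives $K_\alpha\le2\alpha^{1/\beta'}$, and $K_\alpha\ge\Lambda_\alpha$ gives the matching lower bound. Adding the three terms yields the table. ∎
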